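# An elementary proof of the uniform rate for kernel regression with censored $\alpha$-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Guessoum and Ould-Saïd on the almost sure uniform rate of the kernel regression estimator for right censored, strongly mixing data. The only result on mixing that we borrow is the covariance inequality for bounded variables. The Fuk-Nagaev inequality is replaced by two applications of Markov's inequality, and the limit theory of the Kaplan-Meier estimator by a comparison of two finite products.

**Keywords and phrases:** Censored data · Kaplan-Meier weights · Kernel regression · Strong mixing · Uniform rate.

**Mathematics Subject Classification:** 62G08 · 62G20 · 62N01.

## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ be a stationary sequence, where $X_i\in\mathbb R^d$ is a covariate and $Y_i$ is a lifetime with continuous distribution function (df) $F$. The lifetimes are censored by a stationary sequence $(C_i)_{i\ge1}$ with unknown df $G$. The data are thus $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$, and the object to be estimated is
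$$m(x)=\mathbb E(Y_1\mid X_1=x).$$

For complete mixing data, uniform rates of kernel estimators can be found in Hansen [11]. Under censoring, Carbonez *et al.* [4] weight each uncensored response by the inverse of the Kaplan-Meier [13] estimator of $1-G$. Maillot and Viallon [14] obtained exact rates for such kernel estimators in the iid case, and El Ghouch and Van Keilegom [8] studied local linear regression for dependent censored data. Guessoum and Ould-Saïd [10, Theorem 3.1] obtained the uniform rate $\max\{\sqrt{\log n/(nh_n^d)},h_n\}$ under polynomial strong mixing.

The argument of [10], used again by Bouhadjera and Ould Saïd [2], rests on two substantial theorems. One is the Fuk-Nagaev inequality, which Rio [15] proves by coupling. The other is a law of the iterated logarithm for the Kaplan-Meier estimator under mixing, after Cai [3]. The latter is invoked up to the right endpoint of $F$, where the rate in fact depends on the tails of $F$ and $G$, even for independent data (Chen and Lo [5]). In [14] this difficulty is avoided by truncating the response or by imposing a tail condition.

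Our aim is to prove the theorem without either tool, and without a truncation or a further tail condition on $F$ and $G$. We derive one deviation bound from first principles and use it twice: for the kernel sums, and, conditionally on the lifetimes, for the Kaplan-Meier weights.

Section 2 defines the estimator. Section 3 states the theorem and compares its assumptions with those of [10]. Section 4 shows that one condition left implicit in [10] cannot be omitted. Section 5 contains the whole proof.

## 2. Definition of estimators

The model is that of [10]. The sequences $(C_i)$ and $(X_i,Y_i)$ are independent, $Y_1$ is bounded, and $\bar G(\tau_F)>0$, where $\bar G=1-G$ and $\tau_F=\sup\{y:F(y)<1\}$. Write $\ell$ for the density of $X_1$ and $r_1=m\ell$.

Let $T_{(1)}\le\dots\le T_{(n)}$ be the ordered observations, with indicators $\delta_{(i)}$. The Kaplan-Meier estimator of $\bar G$ is
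$$\bar G_n(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).\tag{1}$$
The true and estimated weights are
$$v_i=\frac{\delta_i}{\bar G(T_i)},\qquad \hat v_i=\frac{\delta_i}{\bar G_n(T_i)},$$
with $0/0=0$ throughout. Since $F$ is continuous, almost surely no $Y_i$ equals any $C_j$. Hence $\mathbb E(v_i\mid X_i,Y_i)=1$. Also $0\le v_i\le1/\bar G(\tau_F)$.

For a probability density $K$ on $\mathbb R^d$ and a bandwidth $h=h_n$, put $K_x(u)=K((x-u)/h)$ and
$$\ell_n(x)=\frac1{nh^d}\sum_{i=1}^nK_x(X_i),\qquad r_{1,n}(x)=\frac1{nh^d}\sum_{i=1}^n\hat v_iT_iK_x(X_i),\qquad m_n=\frac{r_{1,n}}{\ell_n}.$$
Let $\tilde r_{1,n}$ be $r_{1,n}$ with $v_i$ in place of $\hat v_i$.

In [10], $\bar G_n$ is set to zero from the largest observation on, which leaves its summand undefined when it is uncensored. We use (1) there too. By Lemma 5.3, deleting that summand instead would not affect the rate.

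**Definition 2.1** *The $k$-th strong mixing coefficient of a sequence $(\xi_i)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $j$, all $A\in\sigma(\xi_i,\,i\le j)$ and all $B\in\sigma(\xi_i,\,i\ge j+k)$.*

As in [10], $\alpha(k)$ bounds the coefficients of both $(C_i)$ and $(T_i,\delta_i,X_i)$. Such a bound passes to subsequences and to termwise functions. We use the following inequality of Ibragimov [12]: if $\zeta$ and $\zeta'$ are bounded and measurable with respect to the first and second $\sigma$-field of Definition 2.1 respectively, then
$$|\operatorname{cov}(\zeta,\zeta')|\le4\|\zeta\|_\infty\|\zeta'\|_\infty\,\alpha(k).\tag{2}$$

## 3. Assumptions and main result

Fix a compact set $\mathcal C\subset\mathbb R^d$ and a bounded open set $U\supset\mathcal C$, as small as one likes. The labels **A1**-**A8** always refer to the assumptions of [10]. Ours are the following.

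**H1)** $K$ is bounded, Hölder continuous of order $\gamma\in(0,1]$, and $\int\|t\|K(t)\,dt<\infty$.

**H2)** $\alpha(k)=O(k^{-\nu})$ for some $\nu>\max\{6,\,1+d/\gamma\}$.

**H3)** $h_n\to0$, and $nh_n^d\ge n^\kappa$ for some $\kappa>6/(\nu+3)$ and all large $n$.

**H4)** $\ell$ and $r_1$ are continuously differentiable, and $\inf_{\mathcal C}\ell>0$.

**H5)** The densities $\ell_{ij}$ of $(X_i,X_j)$, $i\ne j$, are uniformly bounded on $U\times U$.

**H6)** $\sup_{x\in\mathcal C}\int_{U^c}K_x(u)\ell(u)\,du=O(h^{d+1})$.

**Remark 3.1** *Assumptions **H1**, **H4** and **H5** come from **A2**, **A4**, **A6** and **A8**. A Hölder exponent above $1$ would make $K$ constant. Assumption **A3** gives $\nu>4+d+d/\gamma$, hence **H2**. Assumption **A1** gives $h_n\to0$, and the left half of **A7** reads*
$$h_n^d\ge c_1n^{\theta d-\beta},\qquad\text{where}\quad\beta=\frac{\nu-3}{d(\nu+3+1/\gamma)}<\frac{\nu-3}{\nu+3}.$$
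*So **H3** holds with $\kappa=1-\beta$, for every $\theta>0$. We do not need **A2** ii), **A5**, the right half of **A7**, or the restriction on $\theta$ in [10, Remark 5.1].*

**Remark 3.2** *On three points we read the assumptions of [10] in the way its proof uses them.*

*(a) The Hölder condition is printed for arguments in $\mathcal C$, but is applied at the points $(x-X_i)/h$, which range over $\mathbb R^d$.*

*(b) **A6** is printed on $\mathcal C\times\mathcal C$, but is applied at $(x-hz,x-ht)$ for all $z,t$ in the support of $K$. A neighbourhood of $\mathcal C\times\mathcal C$ is enough for us.*

*(c) **H6** is not printed. By (5) below, it is equivalent to the bound $\sup_{\mathcal C}|\mathbb E\ell_n-\ell|=O(h)$ used in [10], and Section 4 shows that the theorem is false without it. It follows from **H1** whenever $\ell$ is bounded. It also holds for every $\ell$ when $K(t)=O(\|t\|^{-d-1})$, in particular for Gaussian and compactly supported kernels.*

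With this reading, the next statement contains [10, Theorem 3.1].

**Theorem 3.1** *If **H1**-**H6** hold, then almost surely*
$$\sup_{x\in\mathcal C}|m_n(x)-m(x)|=O\Bigg(\max\Bigg\{\sqrt{\frac{\log n}{nh_n^d}},\,h_n\Bigg\}\Bigg).$$

**Remark 3.3** *The bandwidth $h_n=(\log n/n)^{1/(d+2)}$ balances the two terms and satisfies **H3** when $\nu>3d+3$. For $d\ge2$ it is excluded by **A7**, since $\beta<1/d\le d/(d+2)$.*

## 4. An example

Simulations of $m_n$ are reported in [10]. Here we give an example that satisfies **A1**-**A8** but not the conclusion. It is not used in the proof.

Take $d=1$, $\mathcal C=\{0\}$, $h_n=n^{-1/3}$ and iid data with $C_i\equiv3$. Put $t_k=k2^k$ and let $c>0$ be small. Since $\sum1/t_k<\infty$, a sum of tent functions gives a symmetric 1-Lipschitz density $K$ with finite first moment such that $K(t)\ge c/t_k$ whenever $|t-t_k|\le1/t_k$.

Let $\ell$ be smooth and positive at $0$, with mass $c/k^2$ on each interval $I_k=\{u:|u-k|\le2^{-k}/t_k\}$ and its remaining mass on $[-\frac14,\frac14]$. Let $Y_i=\mathbb 1_{\{X_i>1/2\}}+\varepsilon_i$, with independent noise uniform on $[-1,1]$. Then nothing is censored, $m(0)=0$, and **A1**-**A8** hold with $\gamma=1$, $\nu=10$, $\theta=1/6$.

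Take $n=8^k$, so that $h=2^{-k}$. Let $Q$ be the contribution to $\ell_n(0)$ of the points $X_i>1/2$. With probability tending to one, $I_k$ contains at least $cn/(2k^2)$ points, and then $Q\ge c^2/(2k^3)$. The noise term in $r_{1,n}(0)$ has variance $O(1/(nh^2))=O(2^{-k})$. Hence
$$m_n(0)=\frac{Q+O_{\mathbb P}(2^{-k/2})}{Q+O_{\mathbb P}(1)}\ge k^{-4}$$
with probability tending to one, whereas the rate in the theorem is $O(\sqrt k\,2^{-k})$.

## 5. Proofs

Throughout, $n$ is large, and $\lesssim$ denotes an inequality up to a nonrandom constant that depends only on the model and the assumptions. Put
$$L=\log n,\qquad q=\sqrt{nh^d/L}.$$
Thus $nh^d=q^2L$, and the rate to be proved is $1/q+h$. By **H2** and **H3**, $\kappa(\nu+3)/2>3$ and $\kappa(\nu-3)/2>1$. Therefore
$$\sum_nn^2q^{-\nu-3}<\infty,\qquad\sum_nL^{\nu+1}q^{3-\nu}<\infty.\tag{3}$$

The first lemma is a weak form of the Fuk-Nagaev inequality [15]. Its ingredients, Bernstein's blocks and the exponential martingale, are classical. See Dedecker *et al.* [7] for a related use of blocks and conditional expectations.

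**Lemma 5.1** *Assume **H2**. Let $\xi_1,\dots,\xi_s$, $s\le n$, be centered variables with $|\xi_i|\le a$ and mixing coefficients at most $\alpha(\cdot)$. If $t>0$ and $t^2\ge L\sum_{i,j}|\operatorname{cov}(\xi_i,\xi_j)|$, then*
$$\mathbb P\Big\{\Big|\sum_{i=1}^s\xi_i\Big|>4(\nu+2)t\Big\}\lesssim s\Big(\frac{aL}t\Big)^{\nu+1}.$$

**Proof of Lemma 5.1:** By scaling, let $a=1$. The claim is trivial unless $L\le t\le s$. Put $b=\lceil t/L\rceil$, so that $b\le s$ and $t\le bL\le2t$. Cut the indices into consecutive blocks of length $b$, the last possibly shorter. Let $B_1,B_2,\dots$ be the sums over the odd-numbered blocks, divided by $b$. Then $|B_j|\le1$ and $\sum_j\mathbb EB_j^2\le t^2/(Lb^2)\le L$. Set
$$\phi_j=\mathbb E(e^{B_j}\mid B_1,\dots,B_{j-1}),\qquad W=\prod_j\frac{e^{B_j}}{\phi_j},\qquad D=\sum_j|\phi_j-\mathbb E\phi_j|.$$
Successive conditioning gives $\mathbb EW=1$. By (2),
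$$\mathbb E|\phi_j-\mathbb E\phi_j|=\operatorname{cov}\big(\operatorname{sign}(\phi_j-\mathbb E\phi_j),\,e^{B_j}\big)\lesssim b^{-\nu},$$
so $\mathbb ED\lesssim sb^{-\nu-1}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\phi_j\le\phi_j-1\le\mathbb EB_j^2+|\phi_j-\mathbb E\phi_j|$. Therefore
$$\sum_jB_j\le\log W+L+D.$$
Markov's inequality for $W$ and for $D$ now yields
$$\mathbb P\Big\{\sum_jB_j>(\nu+2)L\Big\}\le n^{-\nu}+\frac{\mathbb ED}{L}\lesssim sb^{-\nu-1},$$
where we used $b\le s\le n$. The same holds for the even-numbered blocks and for the variables $-\xi_i$. As $t\le bL\le2t$, the lemma follows. ∎

This bound is a pure power of $a/t$, so it can be summed along Kolmogorov's dyadic chain (see Andrews and Pollard [1] for chaining under strong mixing).

**Lemma 5.2** *Under **H1**-**H6**, almost surely for all large $n$,*
$$\sup_{\mathcal C}|\ell_n-\ell|+\sup_{\mathcal C}|\tilde r_{1,n}-r_1|\lesssim1/q+h.$$

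**Proof of Lemma 5.2:** Let $(Z_i,g)$ stand for $(1,\ell)$ or $(v_iT_i,r_1)$. In both cases $|Z_i|\lesssim1$, $|g|\lesssim\ell$, and $\mathbb E[Z_if(X_i)]=\int fg$ for bounded $f$. With $\Gamma(f)=\sum_{i\le n}\big(Z_if(X_i)-\int fg\big)$, the error at $x$ equals
$$\frac{\Gamma(K_x)}{q^2L}+\Big(h^{-d}\int K_xg-g(x)\Big).\tag{4}$$

*Bias.* The function $g$ is Lipschitz on $U$, and $U^c$ lies at positive distance from $\mathcal C$. So $|g(u)\mathbb 1_U(u)-g(x)|\lesssim\|u-x\|$ for $x\in\mathcal C$ and $u\in\mathbb R^d$. By **H1**, uniformly on $\mathcal C$,
$$h^{-d}\int K_xg-g(x)=O(h)+h^{-d}\int_{U^c}K_xg,\tag{5}$$
which is $O(h)$ by **H6**. In particular $\mathbb EK_x(X_1)\lesssim h^d$.

*Covariances.* Suppose $|f|\le K_x+K_y$ with $x,y\in\mathcal C$, and $|f|\le a\lesssim1$. The summands $\xi_i$ of $\Gamma(f)$ have variance $\lesssim ah^d$. For $i\ne j$, using **H5** on $U\times U$ and **H6** outside it, we get $\mathbb E|f(X_i)f(X_j)|\lesssim h^{2d}+h^{d+1}$. Together with (2), this gives
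$$|\operatorname{cov}(\xi_i,\xi_j)|\lesssim\min\{h^{d+1},\,a^2|i-j|^{-\nu}\}\le h^d\big(a^2|i-j|^{-\nu}\big)^{1/(d+1)}.$$
Since $\nu>d+1$,
$$L\sum_{i,j}|\operatorname{cov}(\xi_i,\xi_j)|\lesssim(qL)^2a^{2/(d+1)}.\tag{6}$$

*Supremum.* For $k\ge1$, partition $\mathbb R^d$ into nested dyadic cubes of side $2^{-k}h$, and choose a point of $\mathcal C$ in each cube that meets $\mathcal C$. For $x\in\mathcal C$, let $x_k$ be the point chosen in its cube. Then $K_x=\sum_{k\ge1}f_{k,x}$ with uniform convergence, where
$$f_{1,x}=K_{x_1},\qquad f_{k,x}=K_{x_k}-K_{x_{k-1}}\quad(k\ge2).$$
For each $k$ there are $\lesssim2^{kd}h^{-d}$ distinct functions $f_{k,x}$, and $|f_{k,x}|\lesssim2^{-k\gamma}$ by **H1**. By (6), Lemma 5.1 applies to every $\Gamma(f_{k,x})$ with $t=c\,qL/k^2$, for one large constant $c$. As $\sum k^{-2}<2$ and $\gamma(\nu+1)>d$,
$$\mathbb P\Big\{\sup_{x\in\mathcal C}|\Gamma(K_x)|>8(\nu+2)c\,qL\Big\}\lesssim\sum_{k\ge1}\frac{2^{kd}}{h^d}\,n\Big(\frac{k^22^{-k\gamma}}q\Big)^{\nu+1}\lesssim n^2q^{-\nu-3}.$$
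By (3) and the Borel-Cantelli lemma, the first term of (4) is eventually $\lesssim1/q$ in absolute value, uniformly on $\mathcal C$. ∎

It remains to replace $v_i$ by $\hat v_i$. The few largest lifetimes may have badly estimated weights, but only their total weight matters. For independent data, Kaplan-Meier bounds in terms of the rank from the top are given by Csörgő [6] and Giné and Guillou [9]. Identity (8) below is the known relation between the weights and the jumps of the Kaplan-Meier estimator of $F$ (Satten and Datta [16]).

**Lemma 5.3** *Under **H2** and **H3**, almost surely for all large $n$, and simultaneously for all $w_1,\dots,w_n\in[0,1]$,*
$$\sum_{i=1}^nw_i|\hat v_i-v_i|\lesssim qL+\frac1q\sum_{i=1}^nw_i.$$

**Proof of Lemma 5.3:** Relabel the $n$ pairs $(Y_i,C_i)$ so that $Y_1\ge\dots\ge Y_n$, breaking ties by the original index. Put
$$R_k=\#\{j\le k:C_j>Y_k\},\qquad A_k=\frac{R_k}{\bar G(Y_k)},\qquad V_k=\sum_{j\le k}v_j,\qquad\eta_k=\sqrt{\frac Lk}+\frac qk.$$

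*Two sums.* Condition on the lifetimes, which does not change the law of the censoring sequence. Each of $A_k-k$ and $V_k-k$ is then a sum of $k$ centered, uniformly bounded terms, each a function of a different censoring variable. In their original time order these terms have mixing coefficients at most $\alpha(\cdot)$. By (2), their absolute covariances sum to $\lesssim k$.

Apply Lemma 5.1 with $s=k$ and $t$ a large multiple of $k\eta_k=\sqrt{kL}+q$. We obtain
$$|A_k-k|+|V_k-k|\lesssim k\eta_k\qquad(1\le k\le n),\tag{7}$$
except on an event of probability
$$\lesssim L^{\nu+1}\sum_{k\ge1}k\,(k+q^2)^{-(\nu+1)/2}\lesssim L^{\nu+1}q^{3-\nu}.$$
By (3), almost surely (7) holds for all large $n$. The rest of the proof is deterministic.

*The weights.* Let $S_k=n\prod_{k<j\le n}(1-\delta_j/R_j)\ge0$ for $0\le k\le n$. Rank the $T_i$ from largest to smallest, breaking ties by label. An uncensored $T_k$ then has rank $R_k$. In the telescoping product
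$$\prod_{R_k<r\le n}\Big(1-\frac1r\Big)=\frac{R_k}n,$$
the ranks of censored observations contribute $\bar G_n(T_k)$, by (1), and those of uncensored observations contribute $S_k/n$. Thus $\bar G_n(T_k)S_k=R_k$ when $\delta_k=1$. Since $\delta_k/R_k=v_k/A_k$, we get for every $k$
$$\hat v_k=v_k\frac{S_k}{A_k}=S_k-S_{k-1}.\tag{8}$$

*Two products.* Let $k_0=\lceil qL\rceil$, which is $o(n)$. For $k\ge k_0$ we have $\eta_k\le q^{-1/2}+1/L\to0$, so $A_k,V_k\ge k/2$ by (7). For such $k$, compare
$$S_k=n\prod_{k<j\le n}\Big(1-\frac{v_j}{A_j}\Big)\qquad\text{with}\qquad V_k=V_n\prod_{k<j\le n}\Big(1-\frac{v_j}{V_j}\Big).$$
The $v_j$ are bounded, so all factors lie in $[\frac12,1]$. By (7),
$$\Big|\log\frac{S_k}{V_k}\Big|\lesssim\eta_n+\sum_{k<j\le n}\Big|\frac1{A_j}-\frac1{V_j}\Big|\lesssim\eta_n+\sum_{j>k}\frac{\eta_j}j\lesssim\eta_k.$$
Hence $S_k$, like $A_k$ and $V_k$, equals $k(1+O(\eta_k))$. The two expressions in (8) now give
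$$|\hat v_k-v_k|\lesssim\eta_k\quad(k\ge k_0),\qquad\sum_{k\le k_0}|\hat v_k-v_k|\le S_{k_0}+V_{k_0}\lesssim qL.$$
The lemma follows, because $\sum_{k\le q^2L}\eta_k\lesssim qL$ and $\eta_k\le2/q$ for $k>q^2L$. ∎

**Proof of Theorem 3.1:** Almost surely, the following holds for large $n$, uniformly in $x\in\mathcal C$. By Lemma 5.2 and **H4**, $\ell_n(x)$ is bounded and bounded away from zero. The uncensored $T_i$ are bounded, so Lemma 5.3 with $w_i=K_x(X_i)/\|K\|_\infty$ gives
$$|r_{1,n}(x)-\tilde r_{1,n}(x)|\lesssim\frac{1+\ell_n(x)}q\lesssim\frac1q.$$
Finally,
$$m_n-m=\frac{(r_{1,n}-\tilde r_{1,n})+(\tilde r_{1,n}-r_1)-m(\ell_n-\ell)}{\ell_n}.$$
Since $m$ is bounded on $\mathcal C$, Lemma 5.2 shows that this is $O(1/q+h)$. ∎
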